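# A Backward Stable Trust Region Step for a Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study the trust region problem for a quadratic penalty function with $n$ variables and $t$ constraints, each with its own positive penalty parameter. Coleman and Hempel [1987] proved that, in exact arithmetic and with independent constraint gradients, a nearly optimal step can be found in finitely many iterations. We give a deterministic algorithm whose *computed* step is an exact global solution of a nearby problem with the same penalty parameters. Each constraint gradient, each constraint value, the remaining parts of the gradient and Hessian, and the radius change by a relative amount of at most $\gamma=O((n+t)^7u\log^3(1/u))$, where $u$ is the unit roundoff. The cost is $O((n+t)^3\log(1/u))$ operations. We assume the standard model of binary arithmetic, no overflow or underflow, and $\gamma\le1/2$. Neither bound depends on the penalty parameters, on the rank or conditioning of the constraint gradients, or on whether the hard case occurs.

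## I. Introduction.

A trust region method obtains its step from the problem

$$\text{minimize } \psi(s)=g^Ts+\tfrac12 s^THs \quad\text{subject to } \|s\|\le\Delta, \tag{1.1}$$

where $\Delta>0$ and $\|\cdot\|$ is the 2-norm. For the penalty function $f(x)+\sum_{i=1}^t c_i(x)^2/(2\mu_i)$ we have

$$g=b+\sum_{i=1}^t\frac{c_i}{\mu_i}a_i,\qquad H=B+\sum_{i=1}^t\frac1{\mu_i}a_ia_i^T. \tag{1.2}$$

Here $b=\nabla f$, $a_i=\nabla c_i$, and the symmetric $n\times n$ matrix $B$ collects the second derivative terms. We write $A=(a_1,\dots,a_t)$ and regard $B,b,A,c,\Delta$ and the $\mu_i>0$ as the input.

Suppose that all $\mu_i$ equal a small number $\mu$. Rounding $H$ then causes an error of order $u\|A\|^2/\mu$, which can exceed $\|B\|$. Coleman and Hempel [1987] avoid this by combining the method of Moré and Sorensen [1983] with the extended linear system of Gould [1986]. Assume that $A$ has full column rank and that $\sigma_1,\sigma_2\in(0,1)$. They show that finitely many iterations give a step with

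$$\psi(s)-\psi(s^*)\le\sigma_1(2-\sigma_1)\max\{|\psi(s^*)|,\sigma_2\},\qquad \|s\|\le(1+\sigma_1)\Delta, \tag{1.3}$$

where $s^*$ solves (1.1). Their proof is for exact arithmetic and gives no bound on the work. Their evidence for stability is experimental, and they leave rank deficient $A$ open.

We prove a theorem that covers rounding errors, bounds the work, and needs no rank assumption. It cannot take the form (1.3) for all $\mu$, since there are problems for which no floating point vector satisfies (1.3); see Example(4.5). We use instead a backward error that measures each part of the model on its own scale.

**Definition(1.4):** The problem with data $(B',b',A',c',\Delta')$, where $B'$ is symmetric, is *$\gamma$-close* to the given problem if it has the same $\mu_1,\dots,\mu_t$ and

$$\|B'-B\|\le\gamma\|B\|,\qquad \|b'-b\|\le\gamma\|b\|,\qquad |\Delta'-\Delta|\le\gamma\Delta,$$

$$\|a_i'-a_i\|\le\gamma\|a_i\|,\qquad |c_i'-c_i|\le\gamma|c_i|\qquad(i=1,\dots,t).$$

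Throughout, the arithmetic is binary with unit roundoff $u=2^{-L}$. The four basic operations and the square root have relative error at most $u$. Comparisons and scalings by powers of two are exact, and neither overflow nor underflow occurs. We put $m=n+t$.

**Theorem(1.5):** There is an absolute constant $C_0$ for which the following holds. Suppose that

$$\gamma=C_0\,m^7L^3u\le\tfrac12 .$$

Then, for all floating point data in (1.1) and (1.2), Algorithm(3.7) stops after $O(m^3L)$ operations, and the step $\hat s$ that it computes is an exact global solution of a $\gamma$-close problem.

The matrix $B$ may be indefinite, $A$ may have any rank, $t$ may exceed $n$, and the $\mu_i$ may differ by arbitrary factors. A small backward error $\gamma$ is reached with $\log_2(1/\gamma)+O(\log m+\log\log(1/\gamma))$ bits, however small the $\mu_i$ are.

Much has been learned about (1.1) since 1987. Ye [1992] obtained an operation count that is doubly logarithmic in the accuracy. Gould, Robinson and Thorne [2010] obtained superlinear convergence in all cases, and Adachi, Iwata, Nakatsukasa and Takeda [2017] reduced the problem to one generalized eigenproblem. Hazan and Koren [2016] and Carmon and Duchi [2018] bound the number of products with $H$. These guarantees concern exact arithmetic, and we do not improve their operation counts. Vavasis and Zippel [1990] bound the bit complexity, with a word length that grows with the size of the input and hence with $\log(1/\mu)$.

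Rounding error bounds that do not depend on the weights are known for certain linear systems and least squares problems; see Forsgren, Gill and Shinnerl [1996] and Hough and Vavasis [1997]. The closest precedent for Definition(1.4) is the row-wise analysis of Householder QR by Powell and Reid [1969] and Cox and Higham [1998, 1999]. It treats convex problems of full rank with no norm constraint, and its bounds contain growth factors whose a priori estimates are exponential. For (1.1) more is required. One and the same perturbation must make the step stationary, place it correctly relative to the boundary, and make the shifted Hessian positive semidefinite. We know of no published method that is proved to achieve this uniformly in the penalty parameters.

Section 2 prepares the ground and proves a lemma on plane rotations. Section 3 develops the algorithm and proves Theorem(1.5), with one proof deferred to Appendix A. Section 4 derives error bounds for the unperturbed problem, including (1.3).

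## II. Structure of the problem.

We begin with the standard certificate of global optimality.

**Lemma(2.1):** Let $\alpha\ge0$, let $H+\alpha I$ be positive semidefinite, and suppose that $(H+\alpha I)s=-g$, $\|s\|\le\Delta$ and $\alpha(\Delta-\|s\|)=0$. Then $s$ solves (1.1). If $H+\alpha I$ is positive definite, $s$ is the only solution.

**Proof:** See Moré and Sorensen [1983]. ∎

Choose $\beta$ and $G$ with $G^TG=B+\beta I$. Let $D_\mu=\mathrm{diag}(\mu_i)$ and set

$$N=\begin{pmatrix}D_\mu^{-1/2}A^T\\ G\end{pmatrix}\in R^{m\times n},\qquad d=\begin{pmatrix}D_\mu^{-1/2}c\\ 0\end{pmatrix}\in R^m. \tag{2.2}$$

Then

$$H=N^TN-\beta I,\qquad g=b+N^Td. \tag{2.3}$$

Applying the same plane rotations to the rows of $N$ and to the entries of $d$ does not change (2.3). Once the rows are mutually orthogonal, (1.1) is a diagonal problem. Definition(1.4) permits a small relative error in each row of $N$ and in each entry of $d$. It also permits a small relative error in the step.

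**Lemma(2.4):** If $s$ solves (1.1) and $\|\hat s-s\|\le\delta\|s\|$ with $\delta\le1/2$, then $\hat s$ solves an $O(\delta)$-close problem.

**Proof:** We may assume $s\ne0$. Write $\hat s=\kappa Qs$, where $\kappa=\|\hat s\|/\|s\|$ and $Q=I+O(\delta)$ is the identity or a rotation in the plane of $s$ and $\hat s$. Put $P=Q/\kappa$. The data $(PBP^T,Pb,PA,c,\kappa\Delta)$ have the objective $w\mapsto\psi(P^Tw)$ and the constraint $\|P^Tw\|\le\Delta$. Finally, $P^T\hat s=s$. ∎

Let $J(\theta)$ denote the rotation $\left(\begin{smallmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{smallmatrix}\right)$, acting on two given coordinates. The usual analysis of rotations gives an error that is small relative to $\|d\|$, which is not enough here. We obtain an entrywise result by letting the angles absorb part of the error.

**Lemma(2.5):** Let $\hat d$ be computed from $d$ by applying $k$ rotations with angles $|\theta_l|\le\pi/4$. Suppose that their sines and cosines are known with relative error $O(u)$, and that $ku$ is below a small absolute constant. Then

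$$\hat d=J(\theta_k')\cdots J(\theta_1')\,Dd,$$

where $\theta_l'=\theta_l(1+O(ku))$ and $D=I+O(ku)$ is diagonal.

**Proof:** We first treat one computed rotation of a pair $x=(x_1,x_2)$. Each output is a sum of two terms, and each term carries a factor $1+O(u)$. The exact terms of the two outputs have products $\pm x_1x_2\sin\theta\cos\theta$, so at least one output involves no cancellation. Absorb the two factors of the other output into $x_1$ and $x_2$. That output becomes exact, and the one without cancellation has relative error $O(u)$. Hence the computed pair is

$$D_2J(\theta)D_1x,\qquad D_1,D_2\text{ diagonal and equal to } I+O(u). \tag{2.6}$$

Next we show that a diagonal scaling can be moved through an exact rotation without growing. Let $y=J(\theta)x$, and let $|\log w_1|,|\log w_2|\le\delta$ with $\delta$ small. We claim that

$$\mathrm{diag}(w_1,w_2)\,y=J(\theta')\,\mathrm{diag}(v_1,v_2)\,x \tag{2.7}$$

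for some $v_1,v_2$ lying between $w_1$ and $w_2$, and some $\theta'=\theta(1+O(\delta))$.

By scaling and symmetry we may assume $\|x\|=1$, $|y_2|\le|x_2|$ and $(w_1,w_2)=(1,w)$. If $x_2=0$, take $v_1=v_2=1$ and $\theta'=\theta$. Otherwise put $\kappa=y_2^2/x_2^2\in[0,1]$, $v_1=1$ and

$$v_2=v=(1+\kappa(w^2-1))^{1/2}.$$

The vectors $x'=(x_1,vx_2)$ and $y'=(y_1,wy_2)$ have equal length. So $y'=J(\theta')x'$ for some $\theta'\in(-\pi,\pi]$, and

$$\|x'\|^2\sin\theta'=vy_1x_2-wy_2x_1=v\sin\theta+(v-w)y_2x_1 .$$

Since $v^2-w^2=(1-\kappa)(1-w^2)$, we have $|v-w|=(1-\kappa)\,O(\delta)$. Moreover

$$(1-\kappa)|y_2|=\frac{|x_2-y_2|\,|x_2+y_2|\,|y_2|}{x_2^2}\le2|x_2-y_2|\le2|\theta|.$$

Thus $\sin\theta'=(1+O(\delta))\sin\theta$. Also $\|x'\|^2\cos\theta'=y'^Tx'=\cos\theta+O(\delta)>0$. This proves (2.7).

Now write every computed rotation in the form (2.6). Starting from the last one, use (2.7) to move the accumulated diagonal factor to the right. Each rotation adds $O(u)$ to the bound on the logarithms of its entries, so $\delta=O(ku)$ throughout. ∎

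## III. The algorithm.

We orthogonalize the rows of $N$ by the one-sided Jacobi method of Hestenes [1958], with thresholds as in Pope and Tompkins [1957]. Demmel and Veselić [1992] bound the errors of Jacobi's method in terms of the condition numbers of the diagonally scaled iterates. Detherage and Shah [2025] control those numbers, in terms of the initial one, by choosing pivots at random. Our matrix $NN^T$ is singular when $t>0$, so we need a different device.

We keep the diagonally scaled form of $NN^T+\ell^2I$ near the identity while a *level* $\ell$ is lowered. The shift does not affect the rotation angles; it only decides which pair of rows may be rotated next. Long rows are treated first, much as in the row sorting of Cox and Higham [1998].

Let $K$ be a sufficiently large absolute constant, and let $\rho$ and $\epsilon$ be the powers of two with

$$Km^2L\le\rho<2Km^2L,\qquad \rho^3u/m\le\epsilon<2\rho^3u/m. \tag{3.1}$$

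We take $C_0\ge8K^4$, so the hypothesis of Theorem(1.5) gives $m\rho^3u\le1/K$. In error bounds expressed through $\rho$ and $\epsilon$, the constants in $O(\cdot)$ are absolute and do not depend on $K$. All tests use computed norms, which have relative error $O(mu)$.

Each row $r_j$ of the working array is *waiting*, *live* or *dead*. For live rows we put $\omega_j=(\|r_j\|^2+\ell^2)^{1/2}$, and we store a symmetric table of approximations $\tau_{jk}$ to $r_j^Tr_k$, $j\neq k$. The table makes the search for pivots cheap.

**Algorithm(3.2), Reduce($\eta$):** While two live rows satisfy $|\tau_{jk}|>\eta\,\omega_j\omega_k$:

1) Compute $\pi_j=\|r_j\|^2$, $\pi_k=\|r_k\|^2$ and $\pi_{jk}=r_j^Tr_k$, labelled so that $\pi_j\ge\pi_k$.

2) Compute
$$\tan\theta=\frac{2\pi_{jk}}{\pi_j-\pi_k+((\pi_j-\pi_k)^2+4\pi_{jk}^2)^{1/2}},\quad \cos\theta=(1+\tan^2\theta)^{-1/2},\quad \sin\theta=\tan\theta\cos\theta .$$

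3) Apply $J(\theta)$ to $(r_j,r_k)$, to $(d_j,d_k)$, and to $(\tau_{jl},\tau_{kl})$ for every other live $l$. Set $\tau_{jk}=0$.

Call a live row *short* if it has just been made live or if its norm is at most $\ell/u$. To *refresh* is to recompute $\tau_{jk}=r_j^Tr_k$ for every pair of live rows that contains a short row.

**Algorithm(3.3):** Given $N$ and $d$, declare the zero rows dead and the others waiting. Compute the row norms and set $\ell=0$.

1) While some row is waiting, carry out the following *stage*.

   a) Let $\nu$ be the largest norm of a waiting row. Make live all waiting rows of norm at least $u\nu$. Refresh, set $\ell=\rho\nu$, and call Reduce($1/\rho$).

   b) While $\ell>\epsilon u\nu$: refresh, halve $\ell$, and call Reduce($1/\rho$).

   c) Replace each live row of norm at most $\ell$ by zero and declare it dead. Leave $d$ unchanged.

2) Refresh, set $\ell=0$ and $\eta=1/\rho$, and call Reduce($\eta$). While $\eta>\epsilon$: halve $\eta$ and call Reduce($\eta$).

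**Lemma(3.4):** Algorithm(3.3) stops after $O(m^3L)$ operations. The nonzero rows of its output $\hat N$ satisfy $|r_j^Tr_k|\le2\epsilon\|r_j\|\|r_k\|$ for $j\ne k$. If $\hat d$ is the output vector and the subscript $i$ denotes the $i$th row, there is an orthogonal $U$ such that, for all $i$,

$$\|(U^T\hat N)_i-N_i\|=O(\rho^3u)\|N_i\|,\qquad |(U^T\hat d)_i-d_i|=O(\rho u)|d_i| .$$

**Proof:** See Appendix A.

We turn to the diagonal problem, with Hessian $\mathrm{diag}(p_j-\beta)$ and computed gradient $\hat h$. As is usual for secular equations (Bunch, Nielsen and Sorensen [1978]), we move the origin to avoid cancellation. Put $p_0=\min\{\beta,p_1,\dots,p_n\}$ and, for $x\ge0$,

$$\lambda_j=p_j-p_0\ge0,\qquad y_j(x)=-\frac{\hat h_j}{\lambda_j+x},\qquad \phi(x)=\|y(x)\| .$$

We take $y_j(x)=0$ whenever $\hat h_j=0$, and $\phi(0)=\infty$ if $\hat h_j\ne0=\lambda_j$ for some $j$.

**Algorithm(3.5):**

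1) If $\phi(0)\le\Delta$, set $\hat y=y(0)$. If in addition $p_0<\beta$, choose $j$ with $\lambda_j=0$ and reset $\hat y_j=((\Delta-\phi(0))(\Delta+\phi(0)))^{1/2}$. Return $\hat y$.

2) Otherwise compute $\xi_j=|\hat h_j|/\Delta$. Sort the points $0$, $\epsilon\xi_j$, $\xi_j/\epsilon$ $(j=1,\dots,n)$, and choose neighbours $x_L<x_U$ among them with $\phi(x_L)>\Delta\ge\phi(x_U)$.

3) Bisect $[x_L,x_U]$, keeping these inequalities, until $x_U-x_L\le\epsilon x_U$ or $6L$ steps have been made. Return $\hat y=y(x_U)$.

**Lemma(3.6):** Algorithm(3.5) takes $O(n^2+nL)$ operations. Let $h_j=\hat h_j(1+O(u))$ for all $j$. Then for some $\Delta'=\Delta(1+O(m\epsilon))$, the function $h^Ty+\frac12\sum(p_j-\beta)y_j^2$ has a global minimizer $y^*$ on $\|y\|\le\Delta'$ with $\|\hat y-y^*\|=O(u)\|y^*\|$.

**Proof:** The operation count is immediate. Each $\lambda_j$ is one difference of floating point numbers. Hence $y_j(x)$ is computed with relative error $O(u)$, and $\phi(x)$ with relative error $O(mu)$. At the largest point of step 2 we have $\phi\le2\sqrt n\,\epsilon\Delta<\Delta/2$, so the required neighbours exist.

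We claim that step 3 ends with $\phi(x_U)=\Delta(1+O(m\epsilon))$. Since $\epsilon\ge Ku$, each bisection multiplies the length of the bracket by at most $2/3$, despite rounding.

Suppose first that the initial bracket lies in some interval $[\epsilon\xi_j,\xi_j/\epsilon]$. Since $(2/3)^{6L}\le u^3\le\epsilon^3$, either stopping rule gives $x_U=x_L(1+O(\epsilon))$. The claim follows from $\phi(x_U)\ge(x_L/x_U)\phi(x_L)$.

Otherwise, for each $j$ with $\hat h_j\ne0$, the bracket lies in $[\xi_j/\epsilon,\infty)$ or in $[0,\epsilon\xi_j]$. In the first case $|y_j|\le2\epsilon\Delta$ on the bracket. In the second, $|y_j(x_U)|\le2\Delta$ gives $\lambda_j+x_U\ge\xi_j/3$, and so $\lambda_j+x_L\ge(1-3\epsilon)(\lambda_j+x_U)$. Thus every $y_j$ varies by $O(\epsilon\Delta)$ on the bracket, and the claim follows again.

Let $x$ be $0$ or the final $x_U$, according to the exit taken. Put $y_j^*=-h_j/(\lambda_j+x)$, with the same convention for $h_j=0$. If step 1 resets a coordinate, then $h_j=\lambda_j=0$ there, and we put $y_j^*=\hat y_j$ instead. Clearly $\|\hat y-y^*\|=O(u)\|y^*\|$.

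With $\alpha=\beta-p_0+x\ge0$, the shifted Hessian is $\mathrm{diag}(\lambda_j+x)$. It is positive semidefinite and maps $y^*$ to $-h$. If $\alpha>0$, then $\|y^*\|=\Delta(1+O(m\epsilon))$ and we take $\Delta'=\|y^*\|$. If $\alpha=0$, we take $\Delta'=\max\{\Delta,\|y^*\|\}$. Lemma(2.1) completes the proof. ∎

The pieces are assembled as follows.

**Algorithm(3.7):**

1) Compute $\beta=2\|B\|_F$ and the Cholesky factor $G$ of $B+\beta I$, with $G=0$ if $B=0$. Form $N$ and $d$ as in (2.2).

2) Run Algorithm(3.3). Number the nonzero output rows $r_1,\dots,r_k$, and let $\hat d_1,\dots,\hat d_k$ be the matching entries of $\hat d$.

3) For $j\le k$, compute $p_j=\|r_j\|^2$ and $w_j=r_j/\sqrt{p_j}$. For $k<j\le n$, set $p_j=0$ and let $w_j$ be column $j$ of the orthogonal factor in the Householder QR factorization of $(w_1,\dots,w_k)$. This factor is $I$ if $k=0$.

4) Compute $\hat h_j=w_j^Tb+\sqrt{p_j}\,\hat d_j$ for $j=1,\dots,n$, omitting the second term when $j>k$.

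5) Obtain $\hat y$ from Algorithm(3.5), and return $\hat s=\sum_j\hat y_jw_j$.

We use two standard facts from Higham [2002, Chapters 10 and 19].

- If a positive definite $M$ of order at most $m$ has condition number at most $4$, and $m^2u$ is small, then Cholesky's method runs to completion and $\|G^TG-M\|=O(m^2u)\|M\|$.
- For Householder QR of an $n\times k$ matrix $M$, $k\le n\le m$, there is an orthogonal $Q$ such that $Q^T(M+E)$ is upper trapezoidal, $\|E\|=O(m^3u)\|M\|$, and the computed orthogonal factor is $Q+O(m^3u)$.

**Proof of Theorem(1.5):** The operation count follows from Lemmas (3.4) and (3.6). Put $\delta=\rho^3u$, so that $m\epsilon\le2\delta$. Below, $\beta,G,N,d,p_j$ and $w_j$ denote computed quantities.

Let $X$ be the $n\times k$ matrix whose columns are the exact quotients $r_j/\sqrt{p_j}$. Lemma(3.4) gives $X^TX=I+O(\delta)$, and in particular $k\le n$. By the fact about QR, $W=(w_1,\dots,w_n)$ satisfies $W^TW=I+O(\delta)$. Its orthogonal polar factor $V=(v_1,\dots,v_n)$ therefore satisfies $\|V-W\|=O(\delta)$.

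Let $V_1=(v_1,\dots,v_k)$ and $T=I+(V_1-X)(X^TX)^{-1}X^T$. Then $T=I+O(\delta)$ and $Tr_j=\sqrt{p_j}\,v_j$. With $U$ from Lemma(3.4), define

$$N'=U^T\hat NT^T,\qquad d'=U^T\hat d .$$

Each row of $N'$ and each entry of $d'$ is within relative distance $O(\delta)$ of its counterpart in $N$ or $d$. In particular, the last $n$ entries of $d'$ vanish. We have exactly

$$N'^TN'=V\mathrm{diag}(p_j)V^T,\qquad N'^Td'=\sum_{j\le k}\sqrt{p_j}\,\hat d_jv_j. \tag{3.8}$$

Read off $A'$, $c'$ and $G'$ from $N'$ and $d'$ by (2.2), and put $B'=G'^TG'-\beta I$. Every $a_i$ and $c_i$ has changed by a relative amount $O(\delta)$. Furthermore $\|G\|=O(\sqrt\beta)$ and $\|G'-G\|=O(\delta)\|G\|_F=O(\delta\sqrt{n\beta})$. Therefore

$$\|B'-B\|=O(\sqrt n\,\delta+m^2u)\,\beta=O(m\delta)\|B\| .$$

Let $z_j$ be the computed value of $w_j^Tb$, so that $\|z-V^Tb\|=O(\delta)\|b\|$. The remaining rounding errors of step 4 can be written as

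$$\hat h_j=(1+O(u))\,h_j,\qquad h_j=z_j'+\sqrt{p_j}\,\hat d_j,\qquad z_j'=z_j(1+O(u)).$$

Put $b'=Vz'$. Then $\|b'-b\|=O(\delta)\|b\|$. By (2.3) and (3.8), the data $(B',b',A',c')$ have the Hessian $V\mathrm{diag}(p_j-\beta)V^T$ and the gradient $Vh$.

By Lemma(3.6), $s=Vy^*$ is a global solution for these data and a radius $\Delta'=\Delta(1+O(\delta))$. Also $\|\hat s-s\|=O(\delta)\|s\|$. Lemma(2.4) now shows that $\hat s$ solves a problem that is $O(m\delta)$-close to the given one. Since $m\delta\le8K^3m^7L^3u$, the theorem holds for a large enough $C_0$. ∎

Only step 5 involves $\Delta$. After a rejected step, a new radius therefore costs $O(n^2+nL)$ operations.

## IV. Accuracy Results.

The hypotheses of Theorem(1.5) remain in force. First, the factor $m^7L^3$ disappears if the intermediate results are kept in doubled precision.

**Corollary(4.1):** Run Algorithm(3.7) with unit roundoff $u^2$, and round its output with unit roundoff $u$. The result is a global solution of an $O(u)$-close problem, with an absolute constant.

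**Proof:** Before rounding, the backward error is at most $C_0m^7(2L)^3u^2=8\gamma u\le4u$. Now apply Lemma(2.4). ∎

Next we bound the error in the original objective. Write $\psi(s)=q(s)+\frac12\|r(s)\|^2-\frac12\|r(0)\|^2$, where $q(s)=b^Ts+\frac12s^TBs$ and $r(s)=D_\mu^{-1/2}(A^Ts+c)$. Put

$$Q=\|b\|\Delta+\|B\|\Delta^2,\qquad P=\Big(\sum_i(|c_i|+\|a_i\|\Delta)^2/\mu_i\Big)^{1/2} .$$

**Corollary(4.2):** We have $\|\hat s\|\le(1+\gamma)\Delta$ and, for an absolute constant $C$,

$$\psi(\hat s)-\psi(s^*)\le C\left[\gamma Q+\gamma P\big(\sqrt Q+\|r(s^*)\|\big)+\gamma^2P^2\right]. \tag{4.3}$$

**Proof:** Let $q'$, $r'$ and $\Delta'$ belong to the $\gamma$-close problem. On the ball of radius $2\Delta$ we have $|q|=O(Q)$, $|q'-q|=O(\gamma Q)$ and $\|r'-r\|=O(\gamma P)$. Comparing $\hat s$ with the feasible point $(\Delta'/\Delta)s^*$ gives

$$q'(\hat s)+\tfrac12\|r'(\hat s)\|^2\le q(s^*)+O(\gamma Q)+\tfrac12\big(\|r(s^*)\|+O(\gamma P)\big)^2 .$$

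In particular, $\|r'(\hat s)\|=O(\sqrt Q+\|r(s^*)\|+\gamma P)$. Replacing $q'$ and $r'$ by $q$ and $r$ on the left now gives (4.3). ∎

For fixed data, (1.3) therefore holds once the precision is high enough, whatever the rank of $A$.

More can be said if $A^Ts+c=0$ has a solution in the trust region. Comparison with that point gives $\|r(s^*)\|\le2\sqrt Q$. Take $\mu_i=\mu\le1$, and keep the other data and the tolerances fixed. Then $P$ is proportional to $\mu^{-1/2}$, so (1.3) holds whenever $\gamma$ is below a constant multiple of $\sqrt\mu$. As $\mu\to0$, this takes $(\frac12+o(1))\log_2(1/\mu)$ bits.

Coleman and Hempel observed that their steps stayed accurate to nearly full precision as $\mu$ decreased. For our algorithm and a nondegenerate limit problem, a statement of this kind can be proved.

**Corollary(4.4):** Let $A$ have full column rank. Suppose that

$$(B+\alpha_0I)s_0+b+A\zeta_0=0,\qquad A^Ts_0+c=0,$$

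and that $B+\alpha_0I$ is positive definite on the null space of $A^T$. Suppose also that one of the following holds:

(i) $\alpha_0=0$ and $\|s_0\|<\Delta$;

(ii) $\alpha_0>0$, $\|s_0\|=\Delta$, and $s_0$ is not in the range of $A$.

Then there are positive numbers $\bar\mu,\bar\gamma,\kappa$, depending only on $(B,b,A,c,\Delta)$, such that $\|\hat s-s^*\|\le\kappa\gamma$ whenever $\gamma\le\bar\gamma$ and $0<\mu_i\le\bar\mu$ for all $i$.

**Proof:** Consider the equations

$$(B+\alpha I)s+b+A\zeta=0,\qquad A^Ts+c-D_\mu\zeta=0,$$

together with $\alpha=0$ in case (i) or $\|s\|^2=\Delta^2$ in case (ii). At $D_\mu=0$ and $(s_0,\zeta_0,\alpha_0)$, their Jacobian in $(s,\zeta,\alpha)$ is nonsingular. This follows from the definiteness assumption and the full column rank of $A$, or of $(A,s_0)$ in case (ii). The implicit function theorem gives a local solution that is Lipschitz jointly in the data and the $\mu_i$. The strict inequality in (i) or (ii) persists nearby.

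For small $\bar\mu$, the matrix $B+\alpha_0I+AA^T/\bar\mu$ is positive definite. This persists for nearby $B,A,\alpha$, and when $1/\bar\mu$ is replaced by the larger weights $1/\mu_i$. Eliminating $\zeta$ and using Lemma(2.1), we see that the local solution is the unique solution of (1.1), both for the given data and for $\gamma$-close data. The two problems have the same $\mu_i$, so the Lipschitz bound gives the result. ∎

Finally, no algorithm that returns a vector of fixed precision can satisfy (1.3) for all $\mu$.

**Example(4.5):** Let significands have $L\ge2$ bits, and put $a=1+2^{1-L}$. Take

$$a_1=(a,-1,0)^T,\quad a_2=(0,a,-1)^T,\quad B=-I,\quad b=0,\quad c=0,\quad \Delta=2,\quad \mu_1=\mu_2=\mu .$$

Then $\psi(s^*)=-2$, and (1.3) forces $2(1-\sigma_1)\le\|s\|\le4$ and $\|A^Ts\|^2\le16\mu$.

The null vectors of $A^T$ are $x(1,a,a^2)^T$. If $x$ is a nonzero floating point number, the odd part of $xa^2$ is a multiple of $(2^{L-1}+1)^2>2^L$. So no nonzero null vector is representable. The floating point vectors with $2(1-\sigma_1)\le\|s\|\le4$ form a compact set, even with unbounded exponents, and $\|A^Ts\|$ has a positive minimum on it. For small $\mu$, none of them satisfies (1.3).

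## Concluding Remarks

A globally optimal trust region step for a quadratic penalty function can be computed backward stably, with a precision and an operation count that do not depend on the penalty parameters or the constraint gradients.

The result is theoretical, and we report no experiments. The factor $C_0m^7L^3$ comes from adding worst cases, and it is too large to certify a computation in double precision. The rotations do not preserve sparsity. Also, when $A$ is rank deficient and $\mu$ is tiny, the problem itself can be very sensitive to changes in $A$, so a small backward error need not give a small forward error. Lowering the exponent of $m$ and finding a sparse method with the same guarantee are natural next questions.

## Appendix A

**Lemma(3.4):** Algorithm(3.3) stops after $O(m^3L)$ operations. The nonzero rows of $\hat N$ have pairwise cosines of magnitude at most $2\epsilon$. For some orthogonal $U$, the rows of $U^T\hat N$ and the entries of $U^T\hat d$ differ from those of $N$ and $d$ by relative amounts $O(\rho^3u)$ and $O(\rho u)$, respectively.

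**Proof:** The argument has five parts.

I. Analyze one rotation.

II. Analyze the passage from one call of Reduce to the next.

III. Count the short rows.

IV. Bound the number of rotations, the error in the table, and the work.

V. Carry the rounding errors back to the input.

Let $R$ be the matrix of live rows, and let $\Omega=\mathrm{diag}(\omega_j)$, with exact norms. Define $Z$, which has zero diagonal, by

$$RR^T+\ell^2I=\Omega(I+Z)\Omega .$$

Let $\tilde Z$ have zero diagonal and off-diagonal entries $\tau_{jk}/(\omega_j\omega_k)$. Put $F=\|Z\|_F^2$ and $\chi=\|\tilde Z-Z\|_F$. The *weight* of a rotation with pivot $(j,k)$ is $(2z_{jk}/\eta)^2$. By (3.1) and $m\rho^3u\le1/K$, every threshold $\eta$ that is used satisfies

$$Km\rho^2u\le\min\{\epsilon,1/\rho\}\le\eta\le1/\rho . \tag{A.1}$$

We prove by induction along the computation that, throughout every call,

$$F\le64m^2\eta^2,\qquad \chi\le\eta/4,\qquad \text{the total weight so far is at most }\rho . \tag{A.2}$$

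Parts I–III use (A.2) only up to the current moment. The bound on $\chi$ has two consequences. Every pivot has $|z_{jk}|\ge\eta/2$, so every weight is at least $1$ and at most $\rho$ rotations have been made. Also, when a call ends, all $|z_{jk}|\le2\eta$.

**I.** Let $a=|z_{jk}|$ for the pivot, so that $\eta/2\le a\le8m\eta\le1/4$. Let $\theta$ be the exact angle defined by the computed $\pi_j,\pi_k,\pi_{jk}$. Then $|\theta|\le\pi/4$. Its sine and cosine are computed with relative error $O(u)$, because the only subtraction is one of floating point numbers.

Let $\Omega_0=\mathrm{diag}(\omega_j,\omega_k)$ and

$$M=\begin{pmatrix}\pi_j+\ell^2&\pi_{jk}\\ \pi_{jk}&\pi_k+\ell^2\end{pmatrix}.$$

By (A.1), $\pi_{jk}\ne0$ and $\|\Omega_0^{-1}M\Omega_0^{-1}-I\|\le a+O(mu)\le4a/3$. The choice of $\theta$ gives $J(\theta)MJ(\theta)^T=\Omega_1^2$ with $\Omega_1$ positive diagonal. The matrix $Y=\Omega_1^{-1}J(\theta)\Omega_0$ satisfies $Y(\Omega_0^{-1}M\Omega_0^{-1})Y^T=I$, and hence

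$$\|Y\|^2\le1+2a,\qquad \|Y^{-1}\|^2\le1+2a . \tag{A.3}$$

Since $\cos\theta\ge1/\sqrt2$, the diagonal entries of $Y$ and $Y^{-1}$ show that corresponding entries of $\Omega_0$ and $\Omega_1$ agree within a factor of two. The off-diagonal entries of $Y$ then give

$$|\theta|=O\big(\min\{\omega_j/\omega_k,\ \omega_k/\omega_j\}\big). \tag{A.4}$$

Let $\theta'$ be any angle with $|\theta'-\theta|\le\delta|\theta|$, where $0\le\delta\le1$. By (A.4), the rounding errors in the two new rows are $O(u)\omega_j$ and $O(u)\omega_k$. Also by (A.4), $\Omega_0^{-1}J(\theta')^T\Omega_0=O(1)$ and $\Omega_0^{-1}(J(\theta)-J(\theta'))\Omega_0=O(\delta)$. So the computed new matrix is $J(\theta')(R+E)$, where only rows $j$ and $k$ of $E$ are nonzero, with norms $O(u+\delta)\omega_j$ and $O(u+\delta)\omega_k$.

Since $\|Z\|\le1/2$, we have $\|\Omega x\|^2\le2(\|R^Tx\|^2+\ell^2\|x\|^2)$. Therefore

$$R^+=J(\theta')(R+E),\qquad \|E^Tx\|=O(u+\delta)\big(\|R^Tx\|+\ell\|x\|\big)\quad\text{for all }x . \tag{A.5}$$

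Now take $\delta=0$. The pivot block of $R^+R^{+T}+\ell^2I$ is $\Omega_1(I+O(mu))\Omega_1$. Thus the new $\omega_j,\omega_k$ agree with $\Omega_1$ to relative error $O(mu)$, and $z_{jk}^+=O(mu)$. For every other live $l$,

$$\binom{z_{jl}^+}{z_{kl}^+}=(I+O(mu))\,Y\left[\binom{z_{jl}}{z_{kl}}+O(u)\right],\qquad \binom{\tilde z_{jl}^+}{\tilde z_{kl}^+}=(Y+O(mu))\binom{\tilde z_{jl}}{\tilde z_{kl}} .$$

Let $\mathcal T$ be the linear map on symmetric matrices with zero diagonal that annihilates the pivot entry and multiplies each of these pairs by $Y$. Since $\|Z\|_F,\|\tilde Z\|_F\le1$, we have $Z^+=\mathcal TZ+O(mu)$ and $\tilde Z^+=\mathcal T\tilde Z+O(mu)$ in the Frobenius norm. By (A.3), $\mathcal T$ has norm at most $1+a$, and

$$F^+\le(1+2a)(F-2a^2)+O(m^2u\eta).$$

Here $2aF\le256m^2\eta a^2\le256a^2/K$, and $m^2u\eta=O(a^2/K)$ by (A.1). For large $K$ we conclude that

$$F^+\le F-a^2,\qquad \chi^+\le(1+a)\chi+O(mu). \tag{A.6}$$

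**II.** Consider a change of level. The threshold before and after it is $\eta=1/\rho$. For a row that stays live, $\omega_j$ falls by a factor of at most two. This is clear when $\ell$ is halved. In the other cases the row has survived step 1c, so its norm is at least $3/4$ of the old level. Entries of $Z$ between such rows are therefore at most $8\eta$ in magnitude after the change. For a newly live row, $|z_{jk}|\le\|r_j\|/\ell\le2\eta$ at the new level.

When instead $\eta$ is halved in step 2, $Z$ and $\tilde Z$ do not change, and the entries of $Z$ are at most $4\eta$ in magnitude. Thus $F\le64m^2\eta^2$ at the start of each call, and (A.6) preserves this bound during the call.

Suppose that a refresh finds $S$ short rows. Every other row has norm at least $\ell/(2u)$, where $\ell$ is the old level. Its $\omega_j^2$ therefore falls by a factor of at most $1+4u^2$ when the level changes. At most $2mS$ entries involve a short row, and each of these is recomputed with scaled error $O(mu)$. So a refresh and the following change of level give

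$$F^+\le F+(128mS+1)/\rho^2,\qquad \chi^+\le(1+4u^2)\chi+O(m^2u). \tag{A.7}$$

Deleting rows increases neither $F$ nor $\chi$.

**III.** There are at most $m$ stages. Each makes at most $3L$ calls, because $\rho/(\epsilon u)\le u^{-2}$. Step 2 makes at most $2L$ calls.

Let $\nu_e$ be the value of $\nu$ in stage $e$, so that $\nu_{e+1}<u\nu_e$. Let $n_e$ rows become live in that stage, and let $k_e$ rows be live at its end. Put $n_e=k_e=0$ for $e\le0$. Write $\mathrm{sv}_k(R)$ for the $k$th largest singular value of $R$, taken as zero if $k$ exceeds the rank.

Suppose that $k_e>0$. The last level of stage $e$ is $\epsilon u\nu_e$. The rows surviving that stage have norms at least $\frac34\epsilon u\nu_e$, and their pairwise cosines are at most $8/\rho$ in magnitude. Hence $\mathrm{sv}_{k_e}(R)\ge\epsilon u\nu_e/2$ at that moment. All later levels are at most $\rho u\nu_e$, and later events affect $\mathrm{sv}_{k_e}(R)$ as follows.

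- By (A.5) with $\delta=0$ and the minimax principle, a rotation leaves it at least $(1-O(u))\,\mathrm{sv}_{k_e}(R)-O(\rho u^2\nu_e)$.
- Deleting a row lowers it by at most $2\epsilon u^2\nu_e$.
- Adding rows does not lower it.

There have been at most $\rho$ rotations and $m$ deletions, and $\epsilon\ge Km\rho^2u$. Consequently

$$\mathrm{sv}_{k_e}(R)\ge\epsilon u\nu_e/4 \tag{A.8}$$

from the end of stage $e$ up to the current moment.

In stage $e+3$ we have $2\ell/u\le2\rho u^2\nu_e<\epsilon u\nu_e/(4\sqrt m)$. If fewer than $k_e$ live rows had norm above $2\ell/u$, then $\mathrm{sv}_{k_e}(R)\le2\sqrt m\,\ell/u$, contrary to (A.8). There are at most $k_e+n_{e+1}+n_{e+2}+n_{e+3}$ live rows in that stage. So the refresh that follows any of its calls finds at most $n_{e+1}+n_{e+2}+n_{e+3}$ short rows, apart from newly live ones. This is also true when $k_e=0$. Summing over all refreshes gives

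$$\sum S\le 3L\cdot3m+m\le10mL . \tag{A.9}$$

**IV.** Initially $F=0$. By (A.6), (A.7) and (A.9), the rotations of step 1 satisfy

$$\sum a^2\le(1280m^2L+3mL)/\rho^2,$$

so their total weight is at most $5132m^2L$. By (A.6), each call in step 2 has total weight at most $256m^2$. The total weight, including that of the next rotation, is therefore less than $6000m^2L\le\rho$.

For each rotation, $a$ is at most $\eta/2$ times its weight, so $\sum a\le1/2$. The product of all the factors multiplying $\chi$ in (A.6) and (A.7) is then at most $2$. Hence

$$\chi=O(\rho mu+m^3Lu)=O(\rho mu),$$

which is at most $\eta/4$ by (A.1). This completes the induction for (A.2). In particular the algorithm stops. Its last call has $\ell=0$ and $\eta\le\epsilon$, which gives the bound on the cosines.

To count the work, keep a list of the pairs that pass the test in Reduce. Building it costs $O(m^2)$ per call, and there are $O(mL)$ calls. A rotation changes two norms and $O(m)$ tests, so it costs $O(m)$. Refreshing costs $O(m^2)$ per short row. By (A.9), the total is $O(m^3L)$.

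**V.** Apply Lemma(2.5) to the completed sequence of at most $\rho$ rotations. It gives angles $\theta_l'=\theta_l(1+O(\rho u))$ such that the product $U$ of the $J(\theta_l')$ satisfies $U^T\hat d=Dd$, with $D=I+O(\rho u)$ diagonal. This is the assertion about $\hat d$. We use the same angles in (A.5), with $\delta=O(\rho u)$.

Fix $i$. At any moment, let $x$ be the $i$th column of the product of the $J(\theta_l')$ applied so far, and let $y=\sum_jx_jr_j$, summed over all $m$ rows. Initially $y=N_i$, and finally $y=(U^T\hat N)_i$. If $N_i=0$, row $i$ is never touched and $y$ stays zero. So assume $N_i\ne0$.

Until row $i$ takes part in a rotation, $x$ is the $i$th unit vector and rotations do not change $y$. From its first rotation onward we have

$$\ell\le2\rho\|N_i\| . \tag{A.10}$$

This is trivial in step 2. If the first rotation occurs in step 1, it satisfies $1/(2\rho)\le a\le\|N_i\|/\ell$. The level then only falls during that stage. In later stages $\ell\le\rho\nu$, where $\nu$ is smaller than the computed norm of $N_i$. This proves (A.10).

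Once row $i$ is live, the unit vector $x$ vanishes on the waiting rows. Dead rows are zero, so $y$ equals $R^T$ applied to the live part of $x$. By (A.5) and (A.10), each rotation changes $y$ by

$$O(\rho u)\big(\|y\|+\rho\|N_i\|\big).$$

A deletion in stage $e$ does not change $y$ if row $i$ is still waiting. Otherwise $u\nu_e\le2\|N_i\|$, and the change is at most $2\epsilon u\nu_e\le4\epsilon\|N_i\|$.

There are at most $\rho$ rotations and $m$ deletions. By induction $\|y\|\le2\|N_i\|$ throughout, and the total change in $y$ is

$$O(\rho^3u+m\epsilon)\|N_i\|=O(\rho^3u)\|N_i\|.\qquad ∎$$
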